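# A size-independent strength condition for oscillations in rate networks with weak positive feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** A loop of three or more neural populations can oscillate if it has an odd number of inhibitory nodes and strong enough weights. Brain circuits contain many overlapping loops, however, and odd loops can stabilize one another. We ask whether this cancellation can protect an arbitrarily strong network from oscillating. We consider rate networks without delays or self-connections, in which even loops and two-node loops are absent or weak. Strength is measured by the spectral radius ρ of the matrix of absolute weights. Oscillation means bounded activity with a unique, unstable fixed point. We prove that if ρ ≥ 25, the threshold-linear network oscillates for some constant input and some value of one node's time constant. If ρ ≥ 700, the Wilson–Cowan network with equal time constants oscillates for some input. Neither constant depends on the size or wiring of the network. If every loop has at least ℓ ≥ 3 nodes, both can be replaced by 1 + O(ln ℓ/ℓ), which is optimal up to the logarithm. A sharper test, for odd loops that share a node, applies to a basal ganglia circuit.

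## Introduction

Rhythmic activity in the brain is often attributed to a particular feedback loop. The theoretical basis is the rule of Thomas (1981), proved in different forms by Snoussi (1998) and Gouzé (1998): stable oscillations need a loop with an odd number of inhibitory connections. Zang et al. (2023) added a strength condition for threshold-linear networks (TLNs) that consist of one loop. With suitable inputs, an odd loop of $n\ge3$ nodes has no stable fixed point once the geometric mean of its absolute weights exceeds $1/\cos(\pi/n)$. A mean weight above 2 is therefore enough at every length. They then identified candidate oscillators in the basal ganglia by listing its odd loops.

Those loops overlap, and feedback that returns along routes of different lengths arrives with different phases. One odd loop can thus undo the effect of another. This raises a question that does not arise for a single loop. Is "odd and strong" still sufficient when the loops overlap, with a meaning of "strong" that does not grow with the network?

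Most related work gives conditions for stability. The single-loop threshold is the secant criterion of Tyson and Othmer (1978) and Thron (1991). Arcak and Sontag (2006) identified it with the existence of a diagonal Lyapunov function. That characterization was extended to a branched pathway (Arcak and Sontag, 2008) and to cactus graphs (Arcak, 2011). Retnaraj et al. (2026) proved that diagonal stability gives global convergence of rate networks for all time constants. But failure of a Lyapunov test does not in general imply instability. Conditions that exclude stable fixed points are known for particular architectures, such as competitive networks, excitatory–inhibitory pairs and networks with one inhibitory node (Morrison et al., 2024; Nozari et al., 2022). We know of no earlier bound on the required strength that is uniform over all ways in which odd loops can overlap.

Here we prove such a bound, provided that even loops and two-node loops are weak. Odd loops of any strength can cancel at one operating point. They cannot do so for all inputs to a Wilson–Cowan network, nor for all inputs to a TLN in which one time constant may vary. The standard stability condition, that the absolute weights have spectral radius below 1 (see Nozari and Cortés, 2021), is therefore also necessary in this class, up to a universal factor. That factor tends to 1 as the loops become long.

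## Results

### Strength conditions to generate oscillations

#### Intuition behind the analytical results

Consider odd loops that meet at one node and are otherwise disjoint. If they all have length 3, their gains add, and the network can oscillate when the total exceeds 8. Thus no individual loop has to be strong, and we cannot hope to find an oscillation just by isolating the strongest loop.

If the lengths are 3, 6, 9, …, the gains can instead be chosen so that the fully active network is stable, however strong the shortest loop is (Proposition 4a). In that example an input which silences the long loops restores the oscillation. In a general network, silencing a node breaks many loops at once, and it is not clear that any choice leaves an unstable remainder.

#### Network model

We study

$$\tau_i\frac{dx_i}{dt}=-x_i+\phi\Big(\sum_{j=1}^nW_{ij}x_j+b_i\Big),\qquad i\in[n]=\{1,\dots,n\},\tag{1}$$

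with $W_{ii}=0$, time constants $\tau_i>0$ and constant inputs $b_i\in\mathbb R$. We use two transfer functions.

- In the *TLN*, $\phi(u)=\max(u,0)$ and the rates are nonnegative.
- In the *Wilson–Cowan network*, $\phi$ is smooth and bounded, with $\phi'>0$ and $\max\phi'=1$. Any other maximal slope can be absorbed into $W$ and $b$.

We say that the network **oscillates** if all trajectories are bounded, there is exactly one fixed point, and the vector field is smooth near it with a Jacobian eigenvalue of positive real part. This is the behaviour that Zang et al. establish for one loop. It implies that almost every trajectory fails to converge (Lemma 2).

A *loop* $C$ is a directed cycle without repeated nodes. Its length is $|C|$, and its *gain* $g_C$ is the absolute value of the product of its weights. It is *odd* if that product is negative and *even* otherwise. Under Dale's law, which we do not need, this is the parity of the number of inhibitory nodes.

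Odd loops of length at least 3 are called *major*. The remaining loops are called *minor*: they are the even loops and the odd two-node loops (EI pairs). The strength of the network is

$$\rho=\text{the spectral radius of }|W|=(|W_{ij}|).$$

For a single loop, $\rho$ is the geometric mean of the absolute weights.

A family $\mathcal L$ of loops is **weak** if

$$\sum_{\mathcal F}\ \prod_{C\in\mathcal F}(-g_C)>0\quad\text{for every }\sigma\subseteq[n].\tag{2}$$

Here $\mathcal F$ runs over the sets of pairwise node-disjoint loops of $\mathcal L$ inside $\sigma$, and the empty set contributes 1. This is the condition of Shearer (1985). It holds if $\mathcal L$ is empty, or if its gains sum to less than 1. It also holds if $\sum_{C\in\mathcal L,\,C\ni v}2^{|C|}g_C\le1$ at every node $v$ (Appendix 1).

#### Analytical results

**Theorem 1.** *Assume that the even loops of $W$ are weak. Let $R\ge1$ be such that the minor loops of $W/R$ are weak. In particular, $R=1$ is allowed when the minor loops of $W$ are absent or weak.*

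*(a) If $\rho\ge25R$, the TLN oscillates for some input $b$ and some time constants, all but at most one of which equal 1.*

*(b) If $\rho\ge700R$, the Wilson–Cowan network with all $\tau_i=1$ oscillates for some input $b$.*

**Theorem 2.** *There is an absolute constant $K$ with the following property. Assume that the even loops are weak and that every loop has length at least $\ell\ge3$.*

*(a) If $\rho\ge1+K(\ln\ell)/\ell$, both conclusions of Theorem 1 hold.*

*(b) If $\ell\ge K\ln n$ and $\rho\ge1+K(\ln n)/\ell$, the TLN with all $\tau_i=1$ oscillates for some input $b$.*

**Theorem 3.** *Assume that all loops are odd and pass through a common node $v$. Suppose that for some $\lambda>1$,*

$$\sum_C\frac{g_C}{\lambda^{|C|}}\Big((|C|-2)\lambda-|C|+1\Big)>1.\tag{3}$$

*Then, for some $\tau_v>0$ and with all other $\tau_i=1$, the TLN oscillates for every input that makes all nodes active at the fixed point. Such inputs exist. If all loops have length at least $\ell\ge3$, condition (3) holds whenever $\rho>\ell/(\ell-2)$.*

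The next examples, all of which obey Dale's law, show the limits of these statements.

**Proposition 4.**

*(a) There are TLNs with only major loops, all $\tau_i=1$ and arbitrarily large $\rho$, in which a fixed point with all nodes active is asymptotically stable.*

*(b) For every odd $n\ge3$ there is an $n$-node network without two-node loops, in which each node lies on $(n^2-1)/8$ odd three-node loops of gain 1, and which oscillates for no inputs and time constants in either model.*

*(c) For every $\ell\ge3$ there is a network with $\rho>1+1/(2\ell)$ whose loops are all odd, share a node and have length at least $\ell$, and which oscillates for no inputs and time constants in either model.*

*Remark 1.* A single odd loop of length 3 shows that neither constant in Theorem 1 can be below 2. Proposition 4c shows that Theorem 2a is optimal up to the logarithm. It also shows that the order $1/\ell$ in Theorem 3 is exact. A single loop needs only $\rho=1+O(\ell^{-2})$, so overlap does raise the threshold.

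*Remark 2.* If there are no even loops, one can take $R=\max(1,2\sqrt G)$, where $G$ is the largest total gain of the EI pairs at a node. Some allowance for EI pairs is necessary, because an isolated pair is stable at every strength.

*Remark 3.* Theorem 1a has a matrix form. Suppose that the minor loops are weak and that $W-I$ is D-stable, meaning that it remains stable after multiplication by any positive diagonal matrix. Then $\rho<25$. Indeed, letting some diagonal factors tend to zero gives hypothesis $(H_T)$ of Appendix 1, from which the bound is derived.

#### Intuition behind the proof of the theorems

Fix a set of active nodes and one node in it. Let $h(\lambda)$ be the negative feedback that this node receives from the others when a perturbation grows at rate $\lambda-1$.

Suppose that no value of the node's time constant destabilizes the network. Then an analytic function built from $h$ omits a half-line. The Schwarz–Pick lemma implies that $h$, while it is large, cannot decay much faster than $1/\lambda$.

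On the other hand, feedback through a major loop passes at least two other nodes, and so should decay at least like $1/\lambda^2$. The difficulty is that those nodes receive feedback of their own. We therefore treat all nodes in all subnetworks together, and lower $\lambda$ from infinity. The conflict between the two decay rates prevents any feedback from becoming large. A final comparison turns this bound on signed feedback into a bound on $\rho$.

### Oscillations in a basal ganglia circuit

Zang et al. simulate a circuit of four populations: prototypical (Proto) and arkypallidal (Arky) neurons, the subthalamic nucleus (STN), and D2 striatal neurons. Without delays and self-connections, it has three loops:

| Loop | Inhibitory nodes | Gain |
|---|---|---|
| Proto–STN | 1 | $g_2$ |
| Proto–Arky–D2 | 3 | $g_3$ |
| Proto–STN–Arky–D2 | 3 | $g_4$ |

All three are odd and contain Proto. With $\lambda=3$, condition (3) becomes

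$$g_3+g_4>27+3g_2 .$$

When this holds, the TLN oscillates for some time constant of Proto, with all four populations active at the fixed point. If the six connections have a common magnitude $w$, then $w\ge2.4$ is enough.

## Discussion

We have extended the "odd and strong" condition from one loop to networks with any number of overlapping loops, assuming that minor loops are weak. The test uses one number, which is computed from the absolute weights, and its threshold does not depend on network size.

### Interactions between odd and even loops

Odd loops can cancel one another, but beyond a fixed strength the cancellation fails at some operating point. With strong even loops, cancellation can hold at every operating point. In Proposition 4b the odd feedback at each node grows without bound, and the network never oscillates.

### Limits of the results

We prove sustained non-stationary activity, not the existence of a stable limit cycle. The required input may silence part of the network. We do not expect the constants 25 and 700 to be sharp, and we do not know whether the logarithm in Theorem 2a is needed.

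For the TLN with exactly equal time constants, our result is Theorem 2b, which needs loops of length at least $K\ln n$. Whether Theorem 1a holds in that model with some universal constant remains open.

## Methods

No result relies on simulation. We use the following standard facts.

**M-matrices.** Let $A\ge0$ entrywise. The following are equivalent: the spectral radius of $A$ is less than $r$; all principal minors of $rI-A$ are positive; $Ap<rp$ for some vector $p>0$ (Berman and Plemmons, 1994, Chapter 6).

**Schwarz–Pick lemma.** Let $G$ be analytic on $\operatorname{Re}\lambda>\alpha$, real for real $\lambda$, and omit $(-\infty,0]$. Then

$$|G'(\lambda)|\le\frac{2G(\lambda)}{\lambda-\alpha}\qquad(\lambda>\alpha).\tag{4}$$

This is the half-plane form of the lemma, applied to $\sqrt G$. Turning robust stability into an omitted-values problem goes back to the treatment of gain margins by Tannenbaum (1980).

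**Three-lines theorem.** For a bounded analytic function on a vertical strip, the logarithm of its supremum modulus on a vertical line is convex in the abscissa.

**Centre-stable manifolds.** Suppose that a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than 1. The points whose forward orbits stay near the fixed point lie in a submanifold of positive codimension (Shub, 1987, Theorem III.7).

The ratio recursion and the comparison in Lemma 1 follow the standard method for hard-core gases (Heilmann and Lieb, 1972; Shearer, 1985; Scott and Sokal, 2005).

## Appendix 1

### Background on loops and fixed points

For real numbers $a_C$ indexed by the loops, and $\sigma\subseteq[n]$, put

$$D_\sigma(\lambda;a)=\sum_{\mathcal F}\lambda^{|\sigma|-\sum_{C\in\mathcal F}|C|}\prod_{C\in\mathcal F}a_C .$$

The sum is over sets of pairwise disjoint loops in $\sigma$, and $D_\emptyset=1$. Write $W_\sigma$ for the principal submatrix on $\sigma$. Expanding the determinant over permutations gives two special cases:

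- If $a_C=g_C$ for odd loops and $a_C=-g_C$ for even loops, then $D_\sigma=\det(\lambda I-W_\sigma)$.
- If $a_C=-g_C$ for all loops, then $D_\sigma=\det(\lambda I-|W|_\sigma)$.

For $v\in\sigma$, call $f_{\sigma,v}=D_\sigma/D_{\sigma\setminus v}$ a *pivot*. Sorting the sets $\mathcal F$ by the loop that contains $v$, if any, gives

$$f_{\sigma,v}=\lambda+\sum_{C:\ v\in C\subseteq\sigma}\frac{a_C}{\Pi_C},\qquad \Pi_C=\frac{D_{\sigma\setminus v}}{D_{\sigma\setminus C}}.\tag{5}$$

Remove the nodes of $C\setminus v$ in their order along $C$. This writes $\Pi_C$ as a product of $|C|-1$ pivots of proper subsets of $\sigma$. All $D_\sigma$ are positive exactly when all pivots are positive.

**Lemma 1.** *Let $q_C\ge0$ for all loops.*

*(i) Suppose that all pivots $e_{\sigma,v}=f_{\sigma,v}(1;-q)$ are positive. If $a_C\ge-q_C$ for all $C$ and $\lambda\ge1$, then*

$$f_{\sigma,v}(\lambda;a)\ge\lambda-1+e_{\sigma,v}\ge\lambda e_{\sigma,v}.$$

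*(ii) Suppose that $\xi>0$ and $\sum_{C\ni v}q_C\,\xi^{1-|C|}\le\zeta$ for every $v$. Then all pivots $f_{\sigma,v}(\xi+\zeta;-q)$ are at least $\xi$.*

*Proof.* Both parts are inductions on $|\sigma|$.

(i) Equation (5) gives $e_{\sigma,v}\le1$, and hence the second inequality. Let $\Pi^e_C$ be the product $\Pi_C$ formed from the pivots $e$. By induction $\Pi_C\ge\Pi_C^e>0$. Thus $f_{\sigma,v}\ge\lambda-\sum q_C/\Pi_C^e=\lambda-1+e_{\sigma,v}$.

(ii) By induction $\Pi_C\ge\xi^{|C|-1}$, so (5) gives $f_{\sigma,v}\ge\xi+\zeta-\zeta$. □

Take $q_C=g_C$ on a family $\mathcal L$ and $q_C=0$ elsewhere. Condition (2) is then the hypothesis of (i). Part (i) shows that weakness is preserved when gains are reduced. Part (ii) with $\xi=\zeta=1/2$ gives the local test stated after (2), and hence Remark 2. If the total gain is below 1, induction in (5) gives $1-\sum_{C\subseteq\sigma}q_C\le D_\sigma(1;-q)\le1$, so the family is weak.

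**Lemma 2.** *If the even loops are weak, then for all $b$ and $\tau$ both models have bounded trajectories and exactly one fixed point. If the network oscillates, almost every trajectory fails to converge.*

*Proof.* Let $W^+$ be the positive part of $W$. Its loops are even loops of $W$. By Lemma 1(i), all principal minors of $I-W$ and of $I-W^+$ are positive.

Choose $p>0$ with $W^+p<p$. For the TLN and all large $c$, the map $x\mapsto\phi(Wx+b)$ sends the box $[0,cp]$ into itself. For bounded $\phi$, the same holds for every large cube centred at 0. These boxes are forward invariant, and they contain a fixed point by Brouwer's theorem.

The difference $y$ of two fixed points satisfies $y=SWy$, where $S$ is diagonal with entries in $[0,1]$. The function $\det(I-SW)$ is affine in each entry of $S$. At the corners of the cube it takes the values $\det(I-W_\sigma)>0$. It is therefore positive, and $y=0$.

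A convergent trajectory tends to the fixed point. If that point is unstable, the trajectory eventually lies in the centre-stable manifold of the time-one map, which is a null set. The backward time-one map is Lipschitz, so the initial conditions of convergent trajectories lie in a countable union of null sets. □

For any $u\in\mathbb R^n$, the input $b=u-W\phi(u)$ makes $\phi(u)$ a fixed point. Its Jacobian eigenvalues are the zeros $s$ of

$$\det(sT+I-SW),\qquad T=\operatorname{diag}(\tau_i),\quad S=\operatorname{diag}(\phi'(u_i)).\tag{6}$$

In the TLN, the choices $u_i=\pm1$ give every $S$ with entries in $\{0,1\}$. In the Wilson–Cowan network, every $S$ with entries in $(0,1]$ occurs.

By Lemma 2, it suffices in each theorem to find one unstable fixed point. If the conclusion of Theorem 1a, 1b or 2b fails, we therefore obtain, respectively:

- $(H_T)$: For all $\sigma$, all $v\in\sigma$ and all $\tau_v>0$, with the other $\tau_i=1$, the function $\det(sT_\sigma+I-W_\sigma)$ has no zero with $\operatorname{Re}s>0$.
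- $(H_S)$: For every diagonal $S$ with entries in $[0,1]$, no eigenvalue of $SW$ has real part above 1. Zero entries are included by continuity.
- $(H_0)$: No eigenvalue of any $W_\sigma$ has real part above 1.

Each of the first two hypotheses implies the third.

From now on $D_\sigma(\lambda)=\det(\lambda I-W_\sigma)$, and $f_{\sigma,v}$ are its pivots. Define

$$h_{\sigma,v}(\lambda)=f_{\sigma,v}(\lambda)-\lambda .$$

This is a real rational function, and it is $O(1/\lambda)$ at infinity by (5). Under $(H_0)$ it is analytic on $\operatorname{Re}\lambda>1$.

### Proof of Theorem 1

We first show that stability limits how fast the feedback can decay.

**Lemma 3.** *Let $h=h_{\sigma,v}$.*

*(i) Under $(H_T)$, the function $(1+h)/(\lambda-1)$ omits $(-\infty,0]$ on $\operatorname{Re}\lambda>1$. For real $\lambda>1$,*

$$1+h>0,\qquad -h'\le\frac{1+h}{\lambda-1}.\tag{7}$$

*(ii) Under $(H_S)$, for each $\alpha\ge1$, the function $1+\alpha h/\lambda$ omits $(-\infty,0]$ on $\operatorname{Re}\lambda>\alpha$. For real $\lambda\ge8$,*

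$$-h'\le\frac{128+9h}{7\lambda}.\tag{8}$$

*Proof.* (i) Put $\lambda=1+s$. Linearity of the determinant in row $v$ gives

$$\det(sT_\sigma+I-W_\sigma)=D_{\sigma\setminus v}(\lambda)\,\big(\tau_vs+1+h(\lambda)\big).$$

Hence $G=(1+h)/(\lambda-1)$ omits every value $-\tau_v<0$. It is nonconstant, because $G\sim1/\lambda$ at infinity. By the open mapping theorem it also omits 0. Now (4) gives

$$-\frac{h'}{\lambda-1}+\frac{1+h}{(\lambda-1)^2}\le\frac{2(1+h)}{(\lambda-1)^2},$$

which is (7).

(ii) Let $S$ have entries $1/\alpha$ on $\sigma\setminus v$, $\theta\in(0,1]$ at $v$, and 0 elsewhere. Then

$$\det\Big(\frac\lambda\alpha I-S_\sigma W_\sigma\Big)=\alpha^{1-|\sigma|}D_{\sigma\setminus v}(\lambda)\Big(\frac\lambda\alpha+\theta h(\lambda)\Big).$$

This is nonzero for $\operatorname{Re}\lambda>\alpha$. So $1+\alpha h/\lambda$ omits all values $1-1/\theta$, and these fill $(-\infty,0]$. By (4),

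$$\frac\alpha\lambda\Big(-h'+\frac h\lambda\Big)\le\frac{2(1+\alpha h/\lambda)}{\lambda-\alpha}.$$

At a given $\lambda\ge8$, choose $\alpha=\lambda/8$ to obtain (8). □

For the next two lemmas, assume that the minor loops are weak. Apply Lemma 1(i) with $q=g$ on minor loops and $q=0$ on major loops. For real $\lambda\ge1$, every pivot satisfies $f>\lambda-1$ and $f\ge\lambda e$.

Fix $(\sigma,v)$, and put $t_C=g_C/\Pi_C>0$ for the loops with $v\in C\subseteq\sigma$. Then

$$h_{\sigma,v}=\sum_{\rm odd}t_C-\sum_{\rm even}t_C,\qquad \sum_{\rm minor}\lambda^{|C|-1}t_C\le\sum_{\rm minor}\frac{g_C}{\Pi^e_C}=1-e_{\sigma,v}<1.\tag{9}$$

Define

$$m(\lambda)=\max_{\sigma,\,v\in\sigma}h_{\sigma,v}(\lambda).$$

This function is continuous and tends to 0 at infinity. It is nonnegative because $h_{\{v\},v}=0$.

**Lemma 4.** *If the minor loops are weak and all loops have length at least $\ell\ge2$, then*

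$$\rho<\lambda+2m(\lambda)+2\lambda^{1-\ell}\qquad(\lambda\ge1).\tag{10}$$

*Proof.* Every pivot lies in $(0,\xi]$, where $\xi=\lambda+m(\lambda)$. Take $\sigma=[n]$ and any $v$. By (9),

$$\sum_{C\ni v}g_C\xi^{1-|C|}\le\sum_{C\ni v}t_C=h_{[n],v}+2\sum_{\rm even}t_C\le m(\lambda)+2\lambda^{1-\ell}=:\zeta .$$

Lemma 1(ii), with $q=g$ on all loops, shows that the principal minors of $(\xi+\zeta)I-|W|$ are positive. Hence $\rho<\xi+\zeta$. □

**Lemma 5.** *Assume that the minor loops are weak. Let $\beta>0$, $m_0\ge1$ and $\lambda_0\ge\max(2,\beta)$ satisfy*

$$\beta<\frac{2(m_0-1/\lambda_0)(\lambda_0-\beta)}{\lambda_0+m_0}-\frac2{\lambda_0-1}.\tag{11}$$

*Suppose that every $h=h_{\sigma,v}$ satisfies $-h'(\lambda)\le\beta/\lambda$ whenever $\lambda\ge\lambda_0$ and $h(\lambda)\le m_0$. Then $m(\lambda_0)<m_0$.*

*Proof.* Otherwise $m(\lambda)=m_0$ for some $\lambda\ge\lambda_0$. We work at this $\lambda$. Every pivot satisfies

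$$\lambda-1<f\le\lambda+m_0,\qquad f'\ge1-\beta/\lambda\ge0.\tag{12}$$

Let $r_C=\Pi_C'/\Pi_C$. It is the sum of $f'/f$ over $|C|-1$ pivots of smaller sets, so $r_C\ge0$. Differentiating the identity in (9) gives

$$-h'_{\sigma,v}=\sum_{\rm odd}t_Cr_C-\sum_{\rm even}t_Cr_C.\tag{13}$$

We claim that every pivot has $f'\le2$, and argue by induction on $|\sigma|$. If the claim holds for smaller sets, then $r_C\le2(|C|-1)/(\lambda-1)$. Since $\lambda\ge2$, we have $|C|-1\le\lambda^{|C|-2}$. By (9),

$$\sum_{\rm even}t_Cr_C\le\frac2{\lambda(\lambda-1)}\le1.\tag{14}$$

Thus $h'_{\sigma,v}\le1$ by (13). This proves the claim, and shows that (14) holds for all $(\sigma,v)$.

Now choose $(\sigma,v)$ with $h_{\sigma,v}=m_0$. By (9), $\sum_{\rm major}t_C\ge m_0-1/\lambda$. For a major loop, $\Pi_C$ contains at least two pivots, so (12) gives $r_C\ge2(1-\beta/\lambda)/(\lambda+m_0)$. Equations (13) and (14) now yield

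$$\beta\ge-\lambda h'_{\sigma,v}\ge\frac{2(m_0-1/\lambda)(\lambda-\beta)}{\lambda+m_0}-\frac2{\lambda-1}.$$

The right side increases with $\lambda$ on $[\lambda_0,\infty)$. This contradicts (11). □

*Proof of Theorem 1a.* Suppose that $(H_T)$ holds. The feedback functions of $W/R$ are $\tilde h(\lambda)=h(R\lambda)/R$. By (7), $R^{-1}+\tilde h>0$ and

$$-\tilde h'\le\frac{R^{-1}+\tilde h}{\lambda-R^{-1}}\le\frac{1+\tilde h}{\lambda-1}\qquad(\lambda>1).$$

So $W/R$ satisfies (7), and its minor loops are weak.

Apply Lemma 5 to $W/R$ with $\lambda_0=24$, $m_0=2.5$ and $\beta=3.66$. The derivative hypothesis holds because $3.5\cdot24/23<3.66$. The right side of (11) exceeds $3.68$. Hence $m(24)<2.5$.

By (7), each function $(\lambda-1)(1+\tilde h)$ is nondecreasing. Therefore $13(1+m(14))<23\cdot3.5$, and so $m(14)<5.2$. Lemma 4 with $\ell=2$ gives

$$\rho/R<14+10.4+1/7<25,$$

contrary to the assumption. □

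*Proof of Theorem 1b.* If $W$ satisfies $(H_S)$, so does $W/R$. Apply Lemma 5 to $W/R$ with $\lambda_0=800$, $m_0=48$ and $\beta=80$. The derivative hypothesis follows from (8), and the right side of (11) exceeds 81. Hence $m(800)<48$.

By (8), each function $\lambda^{9/7}(128+9\tilde h)$ is nondecreasing for $\lambda\ge8$. Therefore $128+9m(400)<560\cdot2^{9/7}<1367$, and so $m(400)<138$. Lemma 4 gives

$$\rho/R<400+276+1/200<700,$$

contrary to the assumption. □

### Proof of Theorem 2

There are no two-node loops, so the minor loops are the even ones, and they are weak. Put $\delta=\rho-1$. Let $N=2$ under $(H_T)$ or $(H_S)$, and $N=n$ under $(H_0)$. We prove that, for an absolute constant $K_0$,

$$0<\delta\le700\quad\Longrightarrow\quad\delta<K_0\frac{\ln(N\ell)}{\ell}.\tag{15}$$

**Step 1: the feedback is small for $|\lambda|>\rho$.** The Schur complement formula and the Neumann series give

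$$h_{\sigma,v}(\lambda)=-\sum_{k\ge\ell}c_k\lambda^{1-k}.$$

Here $c_k$ is the total signed weight of the walks of length $k$ in $\sigma$ that start at $v$ and first return to $v$ at their last step. No shorter walks occur, because every closed walk contains a loop.

Let $\bar c_k\ge|c_k|$ be the corresponding sums for $|W|$. For $r>\rho$ the pivots of $rI-|W|$ are positive, so $\sum\bar c_kr^{-k}<1$. Letting $r\downarrow\rho$, we obtain $|h_{\sigma,v}(\lambda)|\le|\lambda|(\rho/|\lambda|)^\ell$. In particular,

$$|h_{\sigma,v}(\lambda)|\le\eta:=(1+2\delta)\Big(\frac{1+\delta}{1+2\delta}\Big)^\ell\le1401\,e^{-\delta\ell/1401}\quad\text{for }\operatorname{Re}\lambda\ge1+2\delta.\tag{16}$$

**Step 2: stability gives a bounded analytic function.** Write $h=h_{\sigma,v}$. Set $F=1+h$ under $(H_T)$, and $F=1+h/\lambda$ in the other two cases. On $\operatorname{Re}\lambda>1$, the function $F$ has an analytic logarithm, real on the real axis, with $|\operatorname{Im}\log F|<N\pi$.

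Under $(H_T)$ or $(H_S)$ this follows from the omitted values in Lemma 3, with $\alpha=1$. Under $(H_0)$, we have $F=D_\sigma/(\lambda D_{\sigma\setminus v})$. This quotient involves at most $2n$ factors $\lambda-\mu$, each with argument in $(-\pi/2,\pi/2)$. In all cases,

$$\Phi=\tanh\frac{\log F}{4N}$$

is analytic and satisfies $|\Phi|<1$ on $\operatorname{Re}\lambda>1$.

**Step 3: the feedback stays small below $\rho$.** Suppose first that $8N\eta^{1/4}\le1$. On $\operatorname{Re}\lambda\ge1+2\delta$, estimate (16) gives $|\log F|\le2\eta$, and hence $|\Phi|\le\eta$.

Apply the three-lines theorem between the abscissas $1$ and $1+2\delta$, approaching the left boundary from inside. At $\lambda_1=1+\delta/2$ it gives $|\Phi(\lambda_1)|\le\eta^{1/4}$. Thus $\log F(\lambda_1)\le8N\eta^{1/4}\le1$, and $F(\lambda_1)-1\le16N\eta^{1/4}$.

This holds for every $(\sigma,v)$, so $m(\lambda_1)\le16N\lambda_1\eta^{1/4}$. By Lemma 4,

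$$\delta/2<32N\lambda_1\eta^{1/4}+2\lambda_1^{1-\ell}.$$

Since $\delta\le700$, we have $\lambda_1\le351$ and $\lambda_1^{-\ell}\le e^{-\delta\ell/702}$. Together with (16), this gives

$$\delta\le ANe^{-c\delta\ell}\tag{17}$$

for absolute constants $A,c>0$.

If instead $8N\eta^{1/4}>1$, then $\delta\le700<5600N\eta^{1/4}$. This also gives (17), after enlarging $A$.

By (17), either $\delta<1/\ell$ or $c\delta\ell\le\ln(AN\ell)$. This proves (15).

**Step 4: conclusion.** Take $K=2K_0$. Under $(H_T)$ or $(H_S)$, the proof of Theorem 1 gives $\delta<700$. Since $\ln(2\ell)\le2\ln\ell$, estimate (15) contradicts the assumption in (a).

For (b), suppose that $(H_0)$ holds. Scaling $W$ down preserves both $(H_0)$ and weakness. We may therefore assume $\delta=K(\ln n)/\ell\le1$. Since $\ell\le n$, this contradicts (15). □

### Proof of Theorem 3

The input $b=(I-W)x$, for any $x>0$, makes all nodes active at the fixed point. Removing $v$ leaves no loop. Hence $D_{[n]\setminus v}=\lambda^{n-1}$ and

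$$h_{[n],v}(\lambda)=\sum_Cg_C\lambda^{1-|C|}.$$

Suppose that no $\tau_v>0$ makes the fully active Jacobian unstable. The proof of Lemma 3(i) then applies to the pair $([n],v)$. Inequality (7) becomes

$$(\lambda-1)\sum_C(|C|-1)g_C\lambda^{-|C|}\le1+\sum_Cg_C\lambda^{1-|C|},$$

which contradicts (3). Lemma 2 gives the remaining properties of an oscillation.

For the last assertion, take $\lambda=\rho$. The equation $\det(\rho I-|W|)=0$ gives $\sum_Cg_C\rho^{-|C|}=1$. Each bracket in (3) is at least $(\ell-2)\rho-\ell+1$, and this exceeds 1. □

### Proof of Proposition 4

(a) Attach $J$ disjoint excitatory chains to one inhibitory node, forming loops of length $3j$ and gain $M^j/j!$ for $j=1,\dots,J$. Then $\rho\ge M^{1/3}$ and

$$\det(I-zW)=\sum_{j=0}^J\frac{(Mz^3)^j}{j!}.$$

As $J\to\infty$, this converges uniformly on $|z|\le1$ to $e^{Mz^3}$, which has no zeros. For large $J$, all eigenvalues of $W$ therefore have modulus below 1, and $W-I$ is stable. The number $M$ is arbitrary.

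(b) Let node $i$ inhibit nodes $i+1,\dots,i+(n-1)/2$ modulo $n$, with weights $-1$. This regular tournament has $(n^3-n)/24$ directed triangles, all odd. By symmetry, $(n^2-1)/8$ of them pass through each node.

We have $W+W^{\mathsf T}=I-\mathbf 1\mathbf 1^{\mathsf T}$, so $\operatorname{Re}y^*Wy\le\|y\|^2/2$. Suppose that $(sT+I)y=SWy$ with $\operatorname{Re}s\ge0$. Then $y_i=0$ wherever $S_{ii}=0$, and

$$\|y\|^2\le\sum_{S_{ii}>0}\frac{1+\tau_i\operatorname{Re}s}{S_{ii}}|y_i|^2=\operatorname{Re}y^*Wy\le\tfrac12\|y\|^2.$$

Thus $y=0$, and (6) has no zero with $\operatorname{Re}s\ge0$.

(c) Take an inhibitory node $v$ and two chains of $\ell-1$ excitatory nodes with unit weights. Let $\gamma=0.7$. Connect $v$ to the start of each chain with weight $-\gamma$, and the end of each chain to $v$ with weight 1. Also connect the end of the first chain to the start of the second, with weight $\gamma$.

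There are exactly three loops, all odd. Two have length $\ell$ and gain $\gamma$, and one has length $2\ell-1$ and gain $\gamma^2$. With $y=\gamma\rho^{-\ell}$, the equation for $\rho$ reads $2y+\rho y^2=1$. Since $2\gamma+\gamma^2>1$, we have $\rho>1$, and so $y<\sqrt2-1$. Hence $\rho^\ell>1.68>e^{1/2}$, which gives $\rho>1+1/(2\ell)$.

For $\operatorname{Re}s\ge0$, put $z_i=S_{ii}/(1+\tau_is)$. Let $u_1,u_2$ be the products of the $z_i$ along the two chains, so that $|u_1|,|u_2|\le1$. Up to a nonzero factor, (6) equals

$$1-z_v+z_v(1+\gamma u_1)(1+\gamma u_2).$$

If $z_v=0$, this is 1. Otherwise, divide by $z_v$. We have $\operatorname{Re}(1/z_v-1)\ge0$. Since $\gamma<\sin(\pi/4)$, each factor $1+\gamma u_k$ has argument in $(-\pi/4,\pi/4)$, so their product has positive real part. Therefore (6) does not vanish. □
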